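# SWAP: The Search Complexity of Model Selection for Compound AI Systems under Query-Level Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A compound AI system assigns one of $M$ language models to each of $N$ modules. Its user wants the cheapest assignment whose average quality stays close to that of a reference. Some optimizers treat the modules as independent, which fails on a dataset because a hard query is hard for many modules at once. We ask how many end-to-end evaluations are needed when independence holds only *within each query*. We take costs as known, and we assume that the reference surely solves every query that any assignment can solve.

For a fixed quality tolerance and failure probability, the answer is $\Theta(N^2M\log M/\Delta^2)$, where $\Delta$ is the quality margin. The lower bound requires $N\ge4$, $M\ge3$, a tolerance of at most $1/2$, a small margin and a large dataset. It holds even for deterministic outputs and additive costs.

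In that deterministic, additive setting, with the other parameters fixed, the quadratic dependence on $N$ persists for two models. Either of two relaxations removes it. Any fixed slack in cost allows $o(N^2)$ evaluations, through a connection with ordered Ruzsa–Szemerédi graphs. If the models are ordered by capability and the answer may be a random mixture of two assignments, $O(N\log^2N)$ evaluations suffice even for a slack of $1/N$.

## 1 Introduction

Huang, Zhang, Jin and Xiao [1] formulated *constrained LLM selection*: choose a model for every module of a system so as to minimize average cost, subject to a lower bound on average quality. Their algorithm, SCOPE, evaluates one configuration on one query at a time. It also places its smoothness assumption on each query separately. They contrast this approach with Abacus [2], which assumes that modules contribute independently to average quality, and they point out that such independence is seldom realistic.

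One reason is easy to see. Suppose that a cheap model fails, in every module, on the same 1% of the queries. Using it everywhere loses 1% of the quality, whereas multiplying module averages predicts a loss of $1-0.99^N$. Yet the modules in this example are independent on each individual query. The dependence is created by averaging.

This suggests moving the independence assumption to the query level, as SCOPE does with smoothness. We assume that a run succeeds exactly when every module succeeds, and that the modules act independently once the query is fixed. Different queries may behave in unrelated ways, and only the final outcome of a run is visible. How hard is the search?

Reading one query completely takes about $NM$ evaluations, and comparing all configurations takes about $N\log M$ queries. One would expect an adaptive method to avoid the product of these two numbers, since it needs only one good configuration. We show that no method can avoid it, and we identify two relaxations under which it can be avoided.

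Our contributions all assume known costs and a reliable reference (Section 4.1).

- We give an algorithm, SWAP, that uses $O(N^2M\log M/\Delta^2)$ evaluations at a fixed failure probability. We prove a matching lower bound for fixed tolerance, a small margin and a large dataset (Theorems 1 and 2).
- With two models, we prove a lower bound of $\Omega(N\min\{N,1/\xi\})$ when the answer may exceed the optimal cost by a small fraction $\xi$ of the cost range (Theorem 3).
- For deterministic outputs and additive costs, we bound the number of evaluations by the density of ordered Ruzsa–Szemerédi graphs. This gives $o(N^2)$ for every fixed $\xi>0$ (Theorem 4).
- If the models are also ordered, we find a mixture of two configurations with a number of evaluations that is nearly linear in $N$ and polylogarithmic in $M$ (Theorem 5).

The paper is theoretical and reports no experiments.

## 2 Preliminaries

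### 2.1 Problem Formulation

**Compound AI system.** The models are $\mathcal M=\{0,\dots,M-1\}$ with $M\ge2$, and the configurations are $\Theta=\mathcal M^N$. The reference configuration is $\boldsymbol\theta_0=(0,\dots,0)$. The dataset $\mathcal Q$ has $Q$ queries. An *observation* at $(\boldsymbol\theta,q)$ is an independent Bernoulli variable with mean $\ell_s(\boldsymbol\theta,q)$. The average quality and the *loss* are

$$s(\boldsymbol\theta)=\frac1Q\sum_{q}\ell_s(\boldsymbol\theta,q),\qquad r(\boldsymbol\theta)=1-\frac{s(\boldsymbol\theta)}{s(\boldsymbol\theta_0)} .$$

Given a tolerance $\epsilon\in(0,1)$, a configuration is *feasible* if $r(\boldsymbol\theta)\le\epsilon$. This is the constraint of [1].

Unlike [1], we take the cost $c(\boldsymbol\theta)$ as known. This restricts our upper bounds and strengthens our lower bounds. Let $W=\max c-\min c$. For a margin $\Delta\in(0,\epsilon]$, let $\boldsymbol\theta^\star_\Delta$ be a cheapest configuration with loss at most $\epsilon-\Delta$, and let $c^\star_\Delta$ be its cost.

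**Problem 1.** An algorithm is *$(\Delta,\xi,\delta)$-correct* if, with probability at least $1-\delta$, its output satisfies

$$r(\boldsymbol\theta_{\rm out})\le\epsilon\qquad\text{and}\qquad c(\boldsymbol\theta_{\rm out})\le c^\star_\Delta+\xi W .$$

Minimize its worst-case expected number of observations.

If $\xi=0$ and the cheapest feasible configuration has margin $\Delta$, such an algorithm has zero simple regret with probability at least $1-\delta$.

**Notations.** Outputs are *deterministic* if $\ell_s$ takes only the values 0 and 1. Costs are *additive* if $c(\boldsymbol\theta)=\sum_ic_i(\theta_i)$. Models are *ordered* if every $\ell_s(\cdot,q)$ is nonincreasing in each coordinate. A *pair* $(i,m)$ with $m\ge1$ denotes the use of model $m$ in module $i$. A *mixture* is a distribution over configurations, and its cost and loss are the corresponding expectations. Logarithms are natural unless a base is shown.

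### 2.2 Existing Solutions

**Kernel methods.** SCOPE [1] assumes that each $\ell_s(\cdot,q)$ has bounded norm in a reproducing kernel Hilbert space. Its regret bound depends on the kernel's information gain. For a strictly positive definite kernel, this quantity grows linearly until the number of observed configurations reaches $M^N$.

**Structural methods.** Abacus [2] multiplies module-level averages. LLMSelector [3] relies on monotonicity and changes one module at a time. Products of per-instance success probabilities appear in Kim's cost–accuracy model for semantic queries [4].

**Limitations.** The kernel bound does not give a search cost polynomial in $N$. Multiplying averages ignores the dependence that averaging creates, and monotonicity alone leaves the search exponential (Proposition 6). The closest lower bound we know is that of Liberty, Mitzenmacher, Thaler and Ullman [5]. They show that sampling rows gives essentially the smallest sketch from which *all* itemset frequencies can be estimated. That result does not bound the work needed to find *one* good configuration.

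## 3 SWAP

The procedures below are designed for the assumptions of Section 4.1. The first two draw

$$n=\left\lceil \frac{32\epsilon}{\Delta^2}\log\frac{2M^N}{\delta}\right\rceil \tag{1}$$

queries $q_1,\dots,q_n$ independently and uniformly. Repeated queries are treated as distinct.

### 3.1 Main Procedure

**Algorithm 1 (SWAP).**

1. For each $j\le n$ and each pair $(i,m)$, run query $q_j$ with model $m$ in module $i$ and the reference model elsewhere. Record the outcome $X_{j,i,m}$. Set $X_{j,i,0}=1$.
2. Define $\hat r(\boldsymbol\theta)=1-\frac1n\sum_j\prod_iX_{j,i,\theta_i}$.
3. Return a cheapest configuration with $\hat r(\boldsymbol\theta)\le\epsilon-\Delta/2$.

The estimate multiplies within each query and averages afterwards.

**Pooling.** With deterministic outputs, Step 1 can use group testing [6]. Split the modules into blocks of size at most $b=\min\{N,\lceil1/\epsilon\rceil\}$. For each query, block and model $m\ge1$, switch the whole block to $m$. If the run fails, bisect recursively to find every failing pair. Once a pair has failed more than $\epsilon n$ times, *retire* it: omit it from later runs and from Step 3.

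### 3.2 Lazy Verification

Suppose that outputs are deterministic, costs are additive, $W>0$ and $\xi\in(0,1]$. Let $W_i$ be the range of $c_i$, and put

$$\kappa_i=1+\lfloor NW_i/W\rfloor,\qquad k=\lceil\xi N\rceil .$$

The next algorithm assumes that a pair succeeds until it has seen the pair fail.

**Algorithm 2 (SWAP-Lazy).** Start with no known failures, and repeat the following round.

1. Choose a cheapest $\boldsymbol\theta$ that contains a known failing pair on at most $(\epsilon-\Delta/2)n$ sampled queries. Set $\boldsymbol\theta'=\boldsymbol\theta$.
2. Observe $\boldsymbol\theta'$ on each remaining sampled query in turn. After a failed run, locate and record one failing pair of $\boldsymbol\theta'$.
3. Whenever module $i$ has been blamed $\kappa_i$ times in this round, set $\theta_i'=0$.
4. As soon as the round has recorded $k$ failures, start a new round. If the pass ends first, return $\boldsymbol\theta'$.

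To locate a failure, list the pairs of $\boldsymbol\theta'$ that are not yet known to succeed on this query. Find the first failing one by testing prefixes of doubling length and then bisecting. All modules outside the tested prefix use the reference model.

### 3.3 Mixtures of Two Configurations

Suppose now that the models are also ordered. Let $\mathbf p=(p_1,\dots,p_N)$ be a list of distributions on $\mathcal M$, and write $F_i(m)=p_i(\{0,\dots,m\})$. For $m\le M-2$, *step* $(i,m)$ moves module $i$ from model $m$ to model $m+1$.

Sort the steps by $F_i(m)$, breaking ties by $m$, and apply them in this order starting from $\boldsymbol\theta_0$. The resulting sequence of configurations is the *chain* of $\mathbf p$. On any query, bisection finds the first step of the chain that causes a failure, if there is one, with $O(\log(NM))$ observations.

Let $J=\lceil\log_2(1/\xi)\rceil$. Let $n'$ be a sufficiently large constant times $\Delta^{-2}(N\log M+\log(2J/\delta))$.

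**Algorithm 3 (SWAP-Mix).** Start from the answer $\boldsymbol\theta_0$, and perform $J$ steps of bisection on a cost cap $C\in[\min c,c(\boldsymbol\theta_0)]$. Test each cap as follows.

1. Let $\mathcal P_C$ be the set of all $\mathbf p$ with expected cost at most $C$. Start from the relative-entropy projection of the uniform list onto $\mathcal P_C$.
2. Repeat $n'$ times. Draw a query and find the first failing step $(i,m)$ on the current chain. If there is one, multiply $p_i(m')$ by $e^{-\eta}$ for all $m'>m$, where $\eta=\sqrt{2N\log M/n'}$, and project back onto $\mathcal P_C$.
3. Let $\bar{\mathbf p}$ be the average iterate. Use $n'$ fresh queries to estimate the loss of every configuration on its chain.
4. Among mixtures of these configurations with cost at most $C$, choose an extreme point with least estimated loss. If that loss is at most $\epsilon-\Delta/4$, accept the cap and make this mixture the answer.

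An accepted cap becomes the upper end of the bisection interval, and a rejected cap becomes the lower end.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Query-level independence).** There are unknown numbers $a_{q,i}(m)\in[0,1]$ such that $\ell_s(\boldsymbol\theta,q)=\prod_{i=1}^Na_{q,i}(\theta_i)$.

**Assumption 2 (Reliable reference).** For each query, either $\ell_s(\boldsymbol\theta_0,q)=1$ or $\ell_s(\cdot,q)\equiv0$. Moreover, $s(\boldsymbol\theta_0)>0$.

**Interpretation.** Assumption 1 describes a pipeline in which no module repairs another's mistake. It places no restriction on how failures are correlated across the dataset. Assumption 2 holds, for example, when quality means agreement with the output of a deterministic reference.

Queries that no configuration solves do not affect $r$, and one observation of the reference identifies such a query. We therefore state all bounds for $s(\boldsymbol\theta_0)=1$, so that every $a_{q,i}(0)$ equals 1. In general, each query drawn costs a further $1/s(\boldsymbol\theta_0)$ observations in expectation.

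### 4.2 Guarantees

Theorems 1–5 are under Assumptions 1–2. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Theorem 1.** For any known cost function, SWAP is $(\Delta,0,\delta)$-correct and makes $nN(M-1)$ observations, with $n$ as in (1). For deterministic outputs, pooling gives the same guarantee with

$$O\big(nM(1+\epsilon N\log(e/\epsilon))\big)$$

observations.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $N\ge4$, $M\ge3$, $\epsilon\le1/2$, $\Delta\le\epsilon/400$ and $Q\ge C_0\epsilon N\log M/\Delta^2$. Every $(\Delta,0,1/3)$-correct algorithm makes

$$\Omega\!\left(\frac{\epsilon^2N^2M\log M}{\Delta^2}\right)$$

observations in expectation on some instance with deterministic outputs and additive costs.

In this range, for fixed $\epsilon$ and fixed $\delta\le1/3$, the complexity is therefore $\Theta(N^2M\log M/\Delta^2)$. For deterministic outputs and $\epsilon N\ge1$, the two theorems also agree in $\epsilon$, up to a factor $O(\log(e/\epsilon))$. The proof shows that the same number of observations is needed just to decide whether a given cost is attainable.

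The quadratic dependence remains with two models, which are automatically ordered.

**Theorem 3.** There are absolute constants $C_0$ and $N_0$ with the following property. Let $M=2$, $N\ge N_0$, $\epsilon\le1/2$, $\Delta\le\epsilon/10^4$, $0\le\xi\le1/200$ and $Q\ge C_0N/\epsilon$. Every $(\Delta,\xi,1/3)$-correct algorithm makes

$$\Omega\big(N\min\{N,1/\xi\}\big)$$

observations in expectation on some instance with deterministic outputs and additive costs.

This bound is quadratic only when $\xi=O(1/N)$. The next theorem shows that some such restriction is necessary.

Following Behnezhad and Ghafari [7], let $\mathrm{ORS}(\nu,k)$ be the largest $t$ for which there are edge-disjoint matchings $E_1,\dots,E_t$ on $\nu$ vertices, each of size $k$, such that each $E_l$ is an induced matching in $E_1\cup\dots\cup E_l$. They prove that

$$\mathrm{ORS}(\nu,\lceil\alpha\nu\rceil)=o(\nu)\quad\text{for every fixed }\alpha>0. \tag{2}$$

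**Theorem 4.** For deterministic outputs, additive costs and $\xi\in(0,1]$, SWAP-Lazy is $(\Delta,\xi,\delta)$-correct. It makes

$$O\Big(\big(1+\mathrm{ORS}(n+2NM,k)\big)\big(n+k\log(2N)\big)\Big)$$

observations, where $k=\lceil\xi N\rceil$. For fixed $M,\epsilon,\Delta,\xi,\delta$, it makes $o(N^2)$ observations.

In particular, a lower bound of $N^{1+a}$ in this setting would imply that there are such graphs with $\Omega(\nu^a/\log\nu)$ matchings of linear size. The classical construction gives $\nu^{\Omega(1/\log\log\nu)}$ matchings [8].

**Theorem 5.** Suppose that outputs are deterministic, costs are additive, models are ordered and $\xi\in(0,1/2]$. With probability at least $1-\delta$, SWAP-Mix returns a mixture of at most two configurations with loss at most $\epsilon$ and cost at most $c^\star_\Delta+\xi W$. It makes

$$O\!\left(\frac{J\log(NM)}{\Delta^2}\Big(N\log M+\log\frac{2J}{\delta}\Big)\right)$$

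observations, where $J=\lceil\log_2(1/\xi)\rceil$.

Table 1 compares the results for two models. Its first and last rows concern the same instances and the same cost target.

**Table 1.** Two models, deterministic outputs, additive costs and a large dataset. The parameters $\epsilon\le1/2$, $\Delta\le\epsilon/10^4$ and $\delta\le1/3$ are fixed.

| Output | Cost slack $\xi$ | Observations |
|---|---|---|
| One configuration | $1/N$ | $\Theta(N^2)$ |
| One configuration | fixed in $(0,1/200]$ | $\Omega(N)$ and $o(N^2)$ |
| Mixture of two | $1/N$ | $O(N\log^2N)$ |

Neither assumption can simply be dropped.

**Proposition 6.** Let $N\ge2$, and consider $(\Delta,0,1/3)$-correct algorithms for deterministic outputs and additive costs.

(a) Under Assumption 1 alone, with $M\ge3$, they need $\Omega((M-1)^N)$ observations.

(b) Under Assumption 2 alone, with two ordered models, they need $\Omega\big(\binom N{\lfloor N/2\rfloor}\big)$ observations.

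### 4.3 Computational Complexity

Our bounds count model evaluations. The minimizations in SWAP and SWAP-Lazy make no observations, but we solve them by enumerating $\Theta$. For two models with equal savings in every module, the minimization in SWAP already contains the NP-hard Minimum $k$-Union problem [9].

SWAP-Mix needs no enumeration. Each update consists of a sort and a projection, and the projection is a one-dimensional search for the multiplier of the cost constraint.

## 5 Additional Related Work

**Sampling and testing.** Once the table $X$ is available, the analysis of SWAP is the standard sample approximation of a chance constraint [10]. Our lower bounds use sparse parity systems whose small subsystems are independent, an idea due in property testing to Bogdanov, Obata and Trevisan [11]. We add a way to share one system among $\Theta(NM)$ competing pairs, together with an analysis that retains the factor $\Delta^{-2}$. Lower bounds for combinatorial bandits [12] rely on fresh noise in the observations, whereas our hard instances are deterministic.

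**Matchings and submodularity.** Charging rounds to ordered induced matchings is the idea of [7], where it is used for dynamic matching. SWAP-Mix adapts stochastic descent on the Lovász extension [13–15]. With two models and deterministic outputs, minimizing a weighted sum of cost and loss is a bipartite vertex cover problem. Its unweighted version has near-linear query complexity with OR queries [16]. Theorem 3 shows that imposing a quality constraint on a single configuration changes this behavior.

**Shared queries.** Covariance-adaptive best-arm identification [17] and evaluation by matrix completion [18] also reuse queries across candidates. They work with an explicit list of candidates, which here would have length $M^N$.

## 6 Conclusion

With known costs and a reliable reference, query-level independence makes the number of evaluations polynomial in $N$ and $M$. For exact cost and fixed tolerance, changing one module at a time on sampled queries is optimal up to a constant in the range of Theorem 2.

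We do not determine the growth rate at fixed cost slack, which lies between $\Omega(N)$ and $o(N^2)$ for deterministic outputs. We also leave open the complexity of mixtures for unordered models, and the case of a reference that sometimes fails on queries it can solve.

## A Proofs

### A.1 Proof of Theorem 1

Given $q_j$, the variables $X_{j,i,m}$ are independent with means $a_{q_j,i}(m)$. Hence $n\hat r(\boldsymbol\theta)$ is binomial with parameters $n$ and $r(\boldsymbol\theta)$. Let $\mathcal E$ be the event that

- every infeasible $\boldsymbol\theta$ has $\hat r(\boldsymbol\theta)>\epsilon-\Delta/4$, and
- $\hat r(\boldsymbol\theta^\star_\Delta)\le\epsilon-\Delta/2$.

An infeasible configuration violates the first condition with probability at most $\exp(-n\Delta^2/(32\epsilon))$. This follows from the Chernoff bound for a binomial with mean $n\epsilon$, which its count dominates. By Bernstein's inequality, the second condition fails with probability at most $\exp(-n\Delta^2/(10\epsilon))$. A union bound and (1) give $\Pr[\mathcal E]\ge1-\delta$. On $\mathcal E$, the output is feasible and costs at most $c^\star_\Delta$.

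**Pooling.** A configuration containing a retired pair has $\hat r>\epsilon$, so it was never eligible. All entries of the other pairs are determined exactly. Thus pooling does not change the eligible set.

There are at most $nM(1+\epsilon N)$ initial block tests. Each discovered failure accounts for at most $2\lceil\log_2b\rceil$ further tests, and each pair contributes at most $\epsilon n+1$ failures. Since $\epsilon n\ge1$, the stated bound follows. ∎

### A.2 Proof of Theorem 4

Let $\hat r$ be the true loss on the sampled queries. Because outputs are deterministic, it equals the estimate of Algorithm 1, so $\mathcal E$ again has probability at least $1-\delta$.

**Correctness.** On $\mathcal E$, the configuration $\boldsymbol\theta^\star_\Delta$ is eligible in every round. Hence $c(\boldsymbol\theta)\le c^\star_\Delta$.

In the last round, the modules reset to the reference satisfy $\sum\kappa_i\le k-1<\xi N$. Since $W_i\le W\kappa_i/N$, resetting them adds at most $\xi W$ to the cost.

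Resetting a module never turns a success into a failure. Therefore

$$\hat r(\boldsymbol\theta')\le\epsilon-\frac\Delta2+\frac{k-1}{n}\le\epsilon-\frac\Delta4,$$

where we used $k-1\le N\le\Delta n/4$, a consequence of (1). On $\mathcal E$, the output is feasible.

**Number of rounds.** Create one vertex for each sampled query and $\kappa_i$ vertices for each pair $(i,m)$. Since $\sum_i\kappa_i\le2N$, there are at most $n+2NM$ vertices.

Whenever a failure is recorded, join its query to a copy of the failing pair that has not been used in the current round. Step 3 guarantees that such a copy exists. Every round but the last thus gives a matching of size $k$.

At the start of a round, none of the queries it examines has a known failing pair in $\boldsymbol\theta$. So no earlier edge joins two vertices of the new matching. The number $t$ of completed rounds is therefore at most $\mathrm{ORS}(n+2NM,k)$.

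**Number of observations.** Apart from locating failures, each round makes at most $n$ observations. There are $F\le(t+1)k$ searches for a failure. A search that stops at position $u\le N$ takes $O(\log(2u))$ observations. This proves the first bound.

Such a search also determines $u$ entries of the table $X$, and none of them is listed in a later search. Hence $\sum u\le nNM$. By concavity, all searches together take $O(F\log(2nNM/F))$ observations.

For fixed parameters we have $n=\Theta(N)$ and $k=\Theta(N)$. Then (2) gives $t=o(N)$ and $F=o(N^2)$. Both $(t+1)n$ and $F\log(2nNM/F)$ are $o(N^2)$. ∎

### A.3 Proof of Theorem 5

**A convex formulation.** Each query has thresholds $d_{q,i}$ such that $\boldsymbol\theta$ succeeds exactly when $\theta_i\le d_{q,i}$ for all $i$. Given $\mathbf p$, draw $U$ uniformly from $(0,1]$ and apply every step with $F_i(m)<U$. This defines a mixture on the chain of $\mathbf p$ with marginals $p_1,\dots,p_N$. Its probability of failure on $q$ is

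$$f_q(\mathbf p)=1-\min_iF_i(d_{q,i})=\max_i\,p_i(\{m:m>d_{q,i}\}).$$

The function $f_q$ is convex, and so is its dataset average $f$.

The first failing step on the chain is $(i,d_{q,i})$ for an index $i$ attaining the maximum. Hence the indicator vector $\mathbf g$ of $\{m:m>d_{q,i}\}$ in block $i$ is a subgradient of $f_q$. If no step fails, then $f_q\equiv0$ and we take $\mathbf g=0$.

**Descent.** Let $D$ denote the relative entropy on nonnegative vectors. Step 2 multiplies the iterate $\mathbf p_t$ by $e^{-\eta\mathbf g_t}$ and projects the result. The projection inequality for $D$, together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives for every $\mathbf p\in\mathcal P_C$

$$\eta\langle\mathbf g_t,\mathbf p_t-\mathbf p\rangle\le D(\mathbf p,\mathbf p_t)-D(\mathbf p,\mathbf p_{t+1})+\frac{\eta^2}2\langle\mathbf g_t,\mathbf p_t\rangle .$$

Only one block of $\mathbf g_t$ is nonzero, so $\langle\mathbf g_t,\mathbf p_t\rangle\le1$. Also, $D(\mathbf p,\mathbf p_1)\le N\log M$. Summing over $t$ and applying convexity and Azuma's inequality yields

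$$f(\bar{\mathbf p})\le\min_{\mathcal P_C}f+\sqrt{\frac{2N\log M}{n'}}+\sqrt{\frac{2\log(2J/\delta)}{n'}}\le\min_{\mathcal P_C}f+\frac\Delta2$$

with probability at least $1-\delta/(2J)$.

**Verification.** The losses along a chain form the distribution function of the first failing step. By the Dvoretzky–Kiefer–Wolfowitz inequality, Step 3 estimates all of them within $\Delta/4$, with probability at least $1-\delta/(2J)$.

Suppose that both events hold for all $J$ caps. Every accepted mixture has loss at most $\epsilon$. It uses at most two configurations, because it is an extreme point of a simplex intersected with one half-space.

If $C\ge c^\star_\Delta$, then $\min_{\mathcal P_C}f\le\epsilon-\Delta$. The chain mixture of $\bar{\mathbf p}$ then has estimated loss at most $\epsilon-\Delta/4$, and the cap is accepted. So the lower end of the bisection interval never exceeds $c^\star_\Delta$, and the final upper end is at most $c^\star_\Delta+\xi W$.

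The algorithm draws $2Jn'$ queries and makes $O(\log(NM))$ observations on each. ∎

## B Tightness Results

### B.1 Preliminaries of Proofs

Take three disjoint groups of $w$ sign variables. A *triple* $\tau$ contains one variable from each group. For $x\in\{\pm1\}^{3w}$, write $\chi_\tau(x)=\prod_{v\in\tau}x_v$. Given a list $E$ of triples, call a nonempty sublist *even* if it contains every variable an even number of times.

**Lemma 7.** Let $A\ge1$ be an integer, and let $E$ consist of $h=Aw$ independent uniform triples. With probability at least $2/3$, every even sublist has more than $w/(4eA)^2$ members.

*Proof.* If $l$ triples form an even sublist, their variables can be paired into equal pairs within each group. This has probability at most $(l/w)^{3l/2}$. The expected number of even sublists of size $l$ is thus at most

$$(eAw/l)^l\,(l/w)^{3l/2}=\big(eA\sqrt{l/w}\big)^l .$$

For $l\le w/(4eA)^2$ this is at most $4^{-l}$, and $\sum_{l\ge1}4^{-l}=1/3$. ∎

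Fix a list $E$ with this property, and consider the following testing problem. There are $K$ *items* and finitely many queries. Each query $q$ has a known triple $\tau(q)\in E$ and a known sign $\sigma_q$. Given hidden signs $z_{j,\tau}$, there are independent binary *labels* with

$$\Pr[Y_{q,j}=1]=p\,\big(1+\beta\sigma_qz_{j,\tau(q)}\big),\qquad p,\beta\in(0,1/2]. \tag{3}$$

Under $P_0$, all hidden signs are independent and uniform. Under $P_j$, the same is true except that $z_{j,\tau}=\chi_\tau(x^*)$ for a uniform $x^*$. The labels are drawn once. A *request* returns the AND of any chosen set of labels.

**Lemma 8.** Suppose that an adaptive test accepts with probability at most $0.36$ under $P_0$, and at least $0.64$ under every $P_j$. Then its expected number $T$ of requests under $P_0$ is $\Omega(Kw/\beta^2)$, with a constant depending only on $A$.

*Proof.* **Reduction to single labels.** Answer each request by revealing its labels one at a time until a zero appears. A label not seen before is zero with conditional probability at least $1/4$, and each request reveals at most one new zero. Thus at most $4T$ labels are revealed in expectation. We give all of them to the test.

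**Posterior means.** Under $P_0$, the likelihood factorizes over the hidden signs, so they remain independent given the transcript. Let $\mu_{j,\tau}$ be their posterior means.

Revealing a label multiplies the likelihood of one sign $z$ by a factor proportional to $1+\lambda z$, where $|\lambda|\le\beta$. Its mean changes from $\mu$ to $(\mu+\lambda)/(1+\lambda\mu)$, which is a change of at most $2\beta$. The means are martingales starting at zero. At termination, therefore,

$$\mathbb E_0\sum_j\|\mu_j\|_2^2\le16\beta^2T. \tag{4}$$

**Likelihood ratio.** On transcripts,

$$\frac{dP_j}{dP_0}=\mathbb E_x\prod_{\tau\in E}\big(1+\mu_{j,\tau}\chi_\tau(x)\big)=1+\sum_{S\text{ even}}\ \prod_{\tau\in S}\mu_{j,\tau}.$$

Let $d=\lfloor w/(4eA)^2\rfloor+1$. If $\|\mu_j\|_2^2\le d^2/(200h)$, then $\|\mu_j\|_1\le d/(5e)$. Every even sublist has at least $d$ members, so

$$\left|\frac{dP_j}{dP_0}-1\right|\le\sum_{l\ge d}\frac{\|\mu_j\|_1^l}{l!}\le\sum_{l\ge d}5^{-l}\le\frac14 .$$

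**Conclusion.** Suppose that $\mathbb E_0\|\mu_j\|_2^2\le d^2/(4000h)$ for some $j$. By Markov's inequality, the last display then holds with $P_0$-probability at least $0.95$. The test would reject under $P_j$ with probability at least $\frac34(0.64-0.05)>0.36$, a contradiction.

Hence (4) gives $T\ge Kd^2/(64000\beta^2h)$, which is $\Omega(Kw/\beta^2)$. ∎

### B.2 Proof of Theorem 2

**Modules.** Let $g=\lfloor N/4\rfloor$, $L=\lfloor\log_2(M-1)\rfloor$ and $w=gL$. Form three groups of $g$ *selector* modules, each module holding $L$ variables. Fix a surjection from the non-reference models onto $\{\pm1\}^L$. A choice of non-reference models for all selectors then spells a vector $x\in\{\pm1\}^{3w}$, and every such vector can be spelled.

The other $N'=N-3g\ge N/4$ modules are *data* modules. Their $K=N'(M-1)$ pairs are the items. From $N\le7g$ and $M\le2^{L+1}$ we get $K2^{3w}\le7\cdot2^{5w}$.

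The reference model costs $N$ in a selector and 1 in a data module. All other models cost 0. Thus $c(\boldsymbol\theta)\le N'-1$ exactly when no selector uses the reference and at least one item is used.

**Queries.** Take $E$ from Lemma 7 with $A=100$, and set

$$p=\frac12,\qquad\beta=\frac{192\Delta}{\epsilon},\qquad\rho=\frac{16\epsilon}{15-3\beta/4}.$$

Then $\beta\le1/2$ and $\epsilon\le\rho\le2\epsilon\le1$. For each $\tau\in E$ and $u\in\{\pm1\}^3$, create $\lfloor\rho Q/(8h)\rfloor$ queries with triple $\tau$ and sign $u_1u_2u_3$. On such a query:

- The selector holding the $l$-th variable of $\tau$ succeeds exactly when it uses the reference or gives that variable the value $u_l$. The other selectors succeed.
- A data module succeeds with the reference. It succeeds with item $j$ exactly when $Y_{q,j}=1$.

Every configuration solves all the remaining queries. For every realization of the labels, the outputs are deterministic and Assumptions 1–2 hold. Each observation can be simulated by at most one request.

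**Losses.** Consider a configuration that spells $x$ and uses only item $j$. Put $\Gamma_j(x)=h^{-1}\sum_\tau\chi_\tau(x)z_{j,\tau}$. For each triple, exactly one pattern $u$ passes the selectors. By (3), the expected loss given $z$ is within $8h/Q$ of

$$\frac\rho{16}\big(15-\beta\Gamma_j(x)\big)=\epsilon+\frac{\rho\beta}{16}\Big(\frac34-\Gamma_j(x)\Big). \tag{5}$$

For large $C_0$, we have $8h/Q\le\Delta$. The actual loss involves at most $\epsilon Q/4$ independent labels. By Hoeffding's inequality, it differs from its expectation by more than $\Delta$ with probability at most $2\exp(-8Q\Delta^2/\epsilon)$. A union bound over $(x,j)$ shows that, for large $C_0$, all these losses are within $2\Delta$ of (5) with probability at least $0.99$.

Under $P_0$, all $\Gamma_j(x)$ are at most $1/2$, except with probability at most $7\cdot2^{5w}e^{-h/8}<0.001$. In that case (5) is at least $\epsilon+3\Delta$. Using more items cannot reduce the loss. So, with probability at least $0.98$, every configuration of cost at most $N'-1$ is infeasible.

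Under $P_j$, we have $\Gamma_j(x^*)=1$, and (5) is at most $\epsilon-3\Delta$. So $c^\star_\Delta\le N'-1$ with probability at least $0.99$.

**Conclusion.** Run a $(\Delta,0,1/3)$-correct algorithm, and accept if its output costs at most $N'-1$. This test satisfies the hypothesis of Lemma 8. The expected number of observations under $P_0$, and hence on some instance, is

$$\Omega(Kw/\beta^2)=\Omega(\epsilon^2N^2M\log M/\Delta^2).\qquad∎$$

### B.3 Proof of Theorem 3

It suffices to treat $\Delta=\epsilon/10^4$, since a smaller margin only strengthens the requirement on the algorithm.

**Modules.** Let $w=\lfloor N/4\rfloor$ and $K=\min\{w,\lfloor1/(200\xi)\rfloor\}$, with $K=w$ if $\xi=0$. There are three groups of $w$ selectors and $K$ data modules. The reference model costs 1 in a selector and $3w$ in a data module, and the other model costs 0. Any remaining modules always succeed and cost nothing. Thus $\xi W\le6wK\xi\le0.03w$.

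Set $x_v=1$ if selector $v$ uses the reference, and $x_v=-1$ otherwise. Let $\alpha_1,\alpha_2,\alpha_3$ be the fractions of ones in the three groups, and let $\alpha$ be their average. Let $E(x)$ be the sublist of triples whose three variables equal 1.

For a sufficiently large absolute constant $A$, Lemma 7 and Hoeffding's inequality give a list $E$ that has the property in Lemma 7 and satisfies

$$\big|\,|E(x)|/h-\alpha_1\alpha_2\alpha_3\big|\le0.001\quad\text{for all }x. \tag{6}$$

**Queries.** Set $p=1/32$, $\beta=1/2$ and $\rho=\epsilon/(1-0.16p)$. For each $\tau\in E$, create $\lfloor\rho Q/h\rfloor$ queries with triple $\tau$ and sign 1. Such a query is solved exactly when $\tau\in E(x)$ and $Y_{q,j}=1$ for every data module $j$ that uses the cheap model. All remaining queries are always solved. Assumptions 1–2 hold, and each observation is simulated by at most one request.

Let $\pi(\boldsymbol\theta)$ be the expected success rate on the special queries, given $z$. The expected loss is within $h/Q$ of $\epsilon+\rho(0.16p-\pi(\boldsymbol\theta))$. For large $C_0$, we have $h/Q\le\Delta$. Hoeffding's inequality and a union bound over the $2^N$ configurations then show that, with probability at least $0.99$,

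$$\big|r(\boldsymbol\theta)-\epsilon-\rho\,(0.16p-\pi(\boldsymbol\theta))\big|\le2\Delta\quad\text{for all }\boldsymbol\theta. \tag{7}$$

If $\boldsymbol\theta$ uses only item $j$, then

$$\pi(\boldsymbol\theta)=\frac ph\sum_{\tau\in E(x)}\Big(1+\frac{z_{j,\tau}}2\Big).$$

**The null instances.** Let $C^*=3w(K-0.48)$. A configuration of cost at most $C^*$ either uses at least two items, or uses one item and has $\alpha\le0.52$.

In the first case, $\pi\le(3p/2)^2<0.143p$. For the second case, take $A$ large enough that, under $P_0$,

$$\frac1{2h}\sum_{\tau\in E(x)}z_{j,\tau}\le0.001\quad\text{for all }(x,j)$$

with probability at least $0.999$. Together with (6) and $\alpha_1\alpha_2\alpha_3\le\alpha^3$, this gives $\pi\le(0.52^3+0.002)p<0.143p$.

Since $0.017p\rho>2\Delta$, inequality (7) shows that all configurations of cost at most $C^*$ are infeasible, with probability at least $0.98$.

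**The planted instances.** Under $P_j$, and for large $N_0$, all three group fractions of $x^*$ lie in $[0.49,0.51]$ with probability at least $0.999$. Every $\tau\in E(x^*)$ has $z_{j,\tau}=\chi_\tau(x^*)=1$. The configuration that uses $x^*$ and item $j$ therefore has

$$\pi\ge\tfrac32p\,(0.49^3-0.001)>0.174p.$$

Since $0.014p\rho>3\Delta$, inequality (7) shows that its loss is at most $\epsilon-\Delta$. Its cost is at most $3w(K-0.49)$. Thus $c^\star_\Delta+\xi W\le C^*$ with probability at least $0.98$.

**Conclusion.** Accept if the algorithm's output costs at most $C^*$. Lemma 8 gives $\Omega(Kw)=\Omega(N\min\{N,1/\xi\})$ observations. ∎

### B.4 Proof of Proposition 6

Let the cost be the number of modules that use the reference.

For (a), take two queries. The first is solved only by $\boldsymbol\theta_0$. The second is solved only by a hidden configuration in $\{1,\dots,M-1\}^N$. Both success functions are products of indicators.

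For (b), take one query. It is solved by every configuration with fewer than $\lfloor N/2\rfloor$ cheap modules, and by one hidden configuration with exactly that many. This success function is monotone.

In both cases, the hidden configuration has zero loss and is the unique cheapest feasible configuration. Each observation tests at most one candidate for it. Finding a uniformly hidden candidate with probability $2/3$ requires, in expectation, testing a constant fraction of the candidates. ∎
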